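\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{{\mathcal B}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\bbF}{{\mathbb F}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\vu}{{\sf u}}
\newcommand{\vv}{{\sf v}}
\newcommand{\wt}{{\rm wt}}

\begin{document}

\title{List Decodability of Linear Codes at Small Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A'(n,d,e)$ be the largest number of words that a binary code of length $n$ and minimum
distance at least $d$ can have in a ball of radius $e$, and let $L(n,d,e)$ be the same quantity
for linear codes. For $d\in\{2e-3,2e-2\}$ and every fixed $e\geq 29$, we construct linear codes
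showing that $L(n,d,e)\geq(1-1/e)A'(n,d,e)$ for infinitely many $n$. For fixed $e\geq197$, a third
of this bound holds asymptotically at all lengths. Averaging over the cosets of a BCH code
guarantees only a fraction of about $1/(e-2)!$.
\end{abstract}

\section{Introduction}

A list decoder, in the sense of Elias \cite{Elias57} and Wozencraft \cite{Wozencraft}, outputs
every codeword within a prescribed distance $e$ of the received word. If nothing is known about a
binary code except its length $n$ and minimum distance $d$, the decoder must allow for a list of
size $A'(n,d,e)$, the largest size of a code of distance $d$ inside a ball of radius $e$
\cite{Elias91}.

Chee, Ge, Ji, Ling and Yin \cite{CGJLY} studied the exact value of $A'(n,d,e)$ for $d\geq2e-3$.
The nontrivial distances in this range are $2e-3$ and $2e-2$, where they expressed $A'(n,d,e)$
through the sizes of optimal constant-weight codes. For fixed $e\geq3$, their formula and Wilson's
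theorem \cite{Wilson} give
\begin{equation*}
A'(n,2e-2,e)=(1+o(1))\frac{n^2}{e(e-1)}.
\end{equation*}
The extremal lists come from Steiner systems and packings, which need not lie in a coset of any
linear code of the same distance. Since most codes in use are linear, it is natural to ask how far
these list sizes can be lowered for linear codes. We write $L(n,d,e)$ for the list size that
linear codes require.

Earlier work bearing on this question includes the following.
\begin{enumerate}[(i)]
\item Guruswami, H{\aa}stad, Sudan and Zuckerman \cite{GHSZ} and Guruswami \cite{Guruswami}
studied how closely binary linear codes approach the Johnson bound when $d$ and $e$ are
proportional to $n$. Justesen and H{\o}holdt \cite{JH} considered MDS codes.
\item For fixed $d$ and $e$, the standard way to obtain a long list is to average over the cosets
of a good code (see, for example, \cite{DMS}). With BCH codes and $d=2e-2$, this gives about
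$n^2/e!$ words, which is smaller than $A'(n,d,e)$ by a factor of $(e-2)!$. We know of no better
earlier bound for general $e$.
\item When $e-1$ is a power of two, the known minimum weights of codes of projective spaces
\cite{AD} imply that linear codes attain $A'(n,2e-2,e)$ at infinitely many lengths.
\end{enumerate}

We show that the factor $(e-2)!$ can be replaced by $e/(e-1)$, at infinitely many lengths, for
every $e\geq3$ outside the set
\begin{equation*}
\E=\{4,6,7,8,10,11,12,14,15,16,18,19,20,26,27,28\}.
\end{equation*}
For these radii, therefore, no bound valid for all long linear codes can improve the list sizes of
\cite{CGJLY} for $d\geq2e-3$ by more than a fraction $1/e$. For $e\geq197$ we also cover all large
lengths, at the cost of a factor of three. Table \ref{summary} collects the bounds. The new ones
are in its last two rows.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
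\centering
\caption{Lower bounds on $L(n,d,e)/A'(n,d,e)$, for fixed $e$ and $d\in\{2e-3,2e-2\}$}
\label{summary}
\begin{tabular}{l|c|l|l}
\hline
Radius & Bound & Lengths & Reference \\
\hline\hline
$e\geq3$ & $(1-o(1))/(e-2)!$ & infinitely many $n$ & Proposition \ref{easy}(iii) \\
$e=2^a+1$, $a\geq1$ & $1$ & infinitely many $n$ & Corollary \ref{projective} \\
\hline
$e\geq3$, $e\notin\E$ & $1-1/e$ & infinitely many $n$ & Theorem \ref{main}(i) \\
$e\geq197$ & $\frac13(1-1/e)-o(1)$ & all large $n$ & Theorem \ref{main}(ii) \\
\hline
\end{tabular}
\end{table}

Our lists are the blocks of a transversal design, as in the codes of Kautz and Singleton
\cite{KS}. The difficulty is to choose the design so that passing to the linear span does not
lower the minimum distance. We build it from roots of unity on which a generator of the Galois
group acts as the $\theta$th power map, where $\theta^2=\theta+1$. The numbers
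$1,\theta,\ldots,\theta^{l-1}$ have far fewer than $2^l$ distinct subset sums, and these
coincidences supply the parity checks that we need.

\subsection{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. All codes are binary, and a word is identified with its support, so
that addition of words is symmetric difference. The weight of $\vu$ is $\wt(\vu)$, and $B(\vu,e)$
is the Hamming ball of radius $e$ centred at $\vu$. An $(n,d)$ code is a nonempty subset of
$\bbF_2^n$ whose distinct words are at distance at least $d$. The {\em even span} of a set $\B$ of
words is the linear code formed by the sums of an even number of members of $\B$.

A {\em $w$-flat} in $\bbF_2^m$ is a coset of a subspace of dimension $w$, and this subspace is its
{\em direction}. For $1\leq w\leq m$, a set $D\subseteq\bbF_2^m$ is called {\em $w$-null} if
$\sum_{z\in D}f(z)=0$ for every Boolean function $f$ of degree less than $w$. Equivalently, $D$
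belongs to the Reed--Muller code of order $m-w$. Hence a nonempty $w$-null set has at least $2^w$
elements \cite[Chapter 13]{MS}.

The Fibonacci numbers are indexed so that $F_1=F_2=1$. The ring of $p$-adic integers is denoted
$\bbZ_p$. In asymptotic statements, $e$ is fixed and $n\to\infty$.

\section{The Function $L(n,d,e)$}

Define
\begin{equation*}
L(n,d,e)=\max\{|B(\vu,e)\cap\C| : \text{$\C$ is a linear $(n,d)$ code and $\vu\in\bbF_2^n$}\}.
\end{equation*}
Omitting the word ``linear'' gives $A'(n,d,e)$, so $L(n,d,e)\leq A'(n,d,e)$. Our lower bounds rest
on the following observation.

\begin{proposition}
\label{span}
Let $\B\subseteq\bbF_2^n$ be a nonempty set of words of weight $e$. If the even span of $\B$ is an
$(n,d)$ code, then $L(n,d,e)\geq|\B|$.
\end{proposition}

\begin{proof}
Fix $\vu\in\B$. The words $\vu+\vv$, $\vv\in\B$, lie in the even span and in $B(\vu,e)$.
\end{proof}

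Requiring a high rate would not change $L(n,d,e)$. Indeed, any linear $(n,d)$ code is contained in
a maximal one, which has covering radius less than $d$ and so has redundancy $O(d\log n)$.

Elias \cite[Proposition 10(c)]{Elias91} showed that $A'(n-1,d-1,e)=A'(n,d,e)$ for even $d$.
Puncturing gives $L(n-1,d-1,e)\geq L(n,d,e)$. Therefore
\begin{equation}
\label{odd}
\frac{L(n-1,d-1,e)}{A'(n-1,d-1,e)}\geq\frac{L(n,d,e)}{A'(n,d,e)}\qquad\text{for even $d$,}
\end{equation}
and it is enough to treat even distances. The next proposition records some standard facts.
Part (ii) is implicit in \cite{CGJLY}.

\begin{proposition}
\label{easy}
\hfill
\begin{enumerate}[(i)]
\item If $d\geq2e-1$ and $n\geq e$, then $L(n,d,e)=A'(n,d,e)$.
\item If $e\geq3$ and $n>e(e-1)$, then $A'(n,2e-2,e)\leq\dfrac{n(n-1)}{e(e-1)}$.
\item If $e\geq3$ and $n\geq2e$ is a power of two, then $L(n,2e-2,e)\geq\binom ne/n^{e-2}$.
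\end{enumerate}
\end{proposition}

\begin{proof}
\hfill
\begin{enumerate}[(i)]
\item Both sides equal one if $d>2e$. We have $A'(n,2e,e)=\lfloor n/e\rfloor$ \cite{CGJLY}, and
Proposition \ref{span} applies to $\lfloor n/e\rfloor$ disjoint words of weight $e$. The case
$d=2e-1$ follows from (\ref{odd}).
\item Consider an $(n,2e-2)$ code with at least two words, all of weight at most $e$. Two words of
weight $e$ share at most one point. A lighter word is nonempty and is disjoint from all other
words. Assign to each word of weight $e$ the $e(e-1)$ ordered pairs of distinct points in it.
Assign to each lighter word the ordered pairs of distinct points whose first entry lies in it;
there are at least $n-1\geq e(e-1)$ of these. No pair is assigned twice.
\item The extended BCH code of length $n$ and designed distance $2e-2$ has index at most $n^{e-2}$
in the even-weight code. So the words of weight $e$ lie in at most $n^{e-2}$ of its cosets.\qedhere
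\end{enumerate}
\end{proof}

\section{Exact Values from Projective Spaces}

The following result is the case of points and lines in \cite[Lemma 4.1 and Corollary 5.10]{AD}.
Background on the codes of finite geometries can be found in \cite{AK}.

\begin{theorem}[see Adriaensen and Denaux \cite{AD}]
\label{hull}
Let $q\geq2$ be a power of two and let $m\geq2$. The even span of the set of lines of
${\rm PG}(m,q)$ has minimum distance $2q$.
\end{theorem}

\begin{corollary}
\label{projective}
Let $q\geq2$ be a power of two, $e=q+1$, and $n=(q^{m+1}-1)/(q-1)$ with $m\geq2$. Then
\begin{equation*}
L(n,2e-2,e)=A'(n,2e-2,e)=\frac{n(n-1)}{e(e-1)}.
\end{equation*}
\end{corollary}

\begin{proof}
The space has $n>e(e-1)$ points and $n(n-1)/(e(e-1))$ lines. Apply Theorem \ref{hull},
Proposition \ref{span} and Proposition \ref{easy}(ii).
\end{proof}

\section{Bounding $L(n,2e-2,e)$ from Below}

Fix $e\geq3$, and define $w$ by
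\begin{equation*}
2^{w-1}<e\leq2^w.
\end{equation*}
Let $R$ be a finite commutative ring of characteristic two, and let $\alpha_1,\ldots,\alpha_e\in R$
be elements, called {\em slopes}, whose pairwise differences are invertible. We use $[e]\times R$
as the set of coordinates and call each set $\{k\}\times R$ a {\em group}. Put
\begin{equation}
\label{blocks}
\vv_{x,y}=\{(k,x+\alpha_ky):k\in[e]\},\qquad \B=\{\vv_{x,y}:x,y\in R\}.
\end{equation}
The length is $n=e|R|$, and $\B$ consists of $(n/e)^2$ distinct words of weight $e$, called
{\em blocks}. Let $\C$ be the even span of $\B$. Our aim is to choose $R$ and the slopes so that
$\C$ has minimum distance $2e-2$.

The obvious choice usually fails. Suppose that $R$ is a field and the slopes lie in a subfield
$\bbF_{2^w}$. Then
\begin{equation*}
\sum_{y\in\bbF_{2^w}}(\vv_{\alpha_1y,y}+\vv_{y,0})=\{1\}\times\bbF_{2^w}
\end{equation*}
is a codeword of weight $2^w$, which is less than $2e-2$ unless $e=2^{w-1}+1$. We shall see that
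for slopes in general position, every nonzero codeword of weight less than $2e-2$ resembles this
one: it is a $w$-null set inside a single group. The relation $\theta^2=\theta+1$ is then used to
exclude such words.

\subsection{Choosing the Slopes}
\label{slopes}

Let $\theta=(1+\sqrt5)/2$, $p_1=11$ and $p_2=79$.

\begin{lemma}
\label{primes}
For $j\in\{1,2\}$, there is an injective ring homomorphism $\rho_j:\bbZ[\theta]\to\bbZ_{p_j}$ such
that, for every $s\geq1$, the elements $2$ and $\rho_j(\theta)$ generate the same subgroup of
$(\bbZ/p_j^s\bbZ)^*$. The orders of these subgroups are the coprime integers
\begin{equation*}
c_1=10\cdot11^{s-1}\qquad\text{and}\qquad c_2=39\cdot79^{s-1}.
\end{equation*}
\end{lemma}

\begin{proof}
The polynomial $X^2-X-1$ has the root $85$ modulo $11^2$ and the root $2736$ modulo $79^2$. By
Hensel's lemma, these lift to roots $\rho_j(\theta)\in\bbZ_{p_j}$. The resulting homomorphisms are
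injective because the polynomial is irreducible over the rationals.

Both $2$ and $85$ have order $10$ modulo $11$, and both $2$ and $2736$ have order $39$ modulo $79$.
Moreover,
\begin{equation*}
2^{10}\equiv56,\quad 85^{10}\equiv111\pmod{11^2},\qquad
2^{39}\equiv3872,\quad 2736^{39}\equiv633\pmod{79^2}.
\end{equation*}
None of these residues is $1$, so $2$ and $\rho_j(\theta)$ both have order $c_j$ modulo $p_j^s$.
The group $(\bbZ/p_j^s\bbZ)^*$ is cyclic and has only one subgroup of that order.
\end{proof}

The ring $R$ will be a product of $g$ fields, where $g\in\{1,2\}$. One field gives more radii, and
two fields give more lengths. Let
\begin{equation*}
I=[g]\times\{0,1,\ldots,2e-1\},\qquad \Gamma=\bbZ[\theta]^g.
\end{equation*}
For $\iota=(j,i)\in I$, let $\gamma_\iota\in\Gamma$ have $j$th entry $\theta^i$ and any other entry
zero. For $T\subseteq I$, let
\begin{equation*}
\Sigma(T)=\Bigl\{\sum_{\iota\in U}\gamma_\iota:U\subseteq T\Bigr\}.
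\end{equation*}

Given $s$, let $G_j\subseteq\bbF_{2^{c_j}}$ be the group of $p_j^s$th roots of unity in a fixed
algebraic closure of $\bbF_2$, and let $G=\prod_{j\in[g]}G_j$. We write $\pi_j$ for the projection
of a product onto its $j$th factor. For $\alpha\in G$ and $\lambda\in\Gamma$, set
\begin{equation*}
\alpha^\lambda=\prod_{j\in[g]}\pi_j(\alpha)^{\rho_j(\pi_j(\lambda))},
\end{equation*}
where the $j$th exponent is read modulo $p_j^s$.

\begin{lemma}
\label{generic}
If $s$ is sufficiently large, then there are $\alpha_1,\ldots,\alpha_e\in G$ such that every square
submatrix of $(\alpha_k^\lambda)_{k\in[e],\,\lambda\in\Sigma(I)}$ is nonsingular.
\end{lemma}

\begin{proof}
The group algebra $\bbF_2[\Gamma^e]$ is a ring of Laurent polynomials, and so is an integral domain.
Write its monomials as $X_1^{\lambda_1}\cdots X_e^{\lambda_e}$, with $\lambda_k\in\Gamma$. Each
minor of the matrix $(X_k^\lambda)_{k\in[e],\,\lambda\in\Sigma(I)}$ is a sum of distinct monomials.
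Hence the product $\Pi$ of all these minors is nonzero.

Substituting $\alpha_k$ for $X_k$ turns each monomial into a character of $G^e$. Since the maps
$\rho_j$ are injective, the finitely many monomials of $\Pi$ give distinct characters when $s$ is
large. Distinct characters are linearly independent, so $\Pi$ is nonzero at some point of $G^e$.
\end{proof}

From now on, $s$ and the slopes $\alpha_1,\ldots,\alpha_e$ are fixed as in Lemma \ref{generic},
with $s$ so large that $c_1\geq w+2$. For $j\in[g]$, let $m_j$ be any positive multiple of $c_j$,
and put
\begin{equation*}
R=\prod_{j\in[g]}\bbF_{2^{m_j}},\qquad K=\bbF_{2^{m_1\cdots m_g}}.
\end{equation*}
Then $G\subseteq R$. The minors with columns $0$ and $\gamma_{(j,0)}$ show that
$\pi_j(\alpha_k)\neq\pi_j(\alpha_l)$ for $k\neq l$. So the differences of the slopes are invertible
in $R$, and (\ref{blocks}) defines $\B$ and $\C$. We also regard $R$ as an $\bbF_2$-space, of
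dimension $\sum_jm_j\geq w+2$.

By Lemma \ref{primes}, $\rho_j(\theta)\equiv2^{b_j}\pmod{p_j^s}$ for some $b_j$ coprime to $c_j$.
As $c_1$ and $c_2$ are coprime, there is a positive integer $b$ coprime to $m_1\cdots m_g$ with
$b\equiv b_j\pmod{c_j}$ for all $j\in[g]$. The automorphism $\tau(z)=z^{2^b}$ of $K$ has fixed
field $\bbF_2$, and it raises each element of $G_j$ to the power $\rho_j(\theta)$. For $j\in[g]$
and $i\geq0$, define the ring homomorphism
\begin{equation*}
\sigma_{(j,i)}=\tau^i\circ\pi_j:R\to K.
\end{equation*}
Then
\begin{equation}
\label{twist}
\sigma_\iota(\alpha)=\alpha^{\gamma_\iota}\qquad\text{for all $\alpha\in G$ and $\iota\in I$.}
\end{equation}

\subsection{Parity Checks}

For $T\subseteq I$ and $D\subseteq R$, write
\begin{equation*}
\sigma_T(z)=\prod_{\iota\in T}\sigma_\iota(z),\qquad S_T(D)=\sum_{z\in D}\sigma_T(z),
\end{equation*}
where $\sigma_\emptyset=1$. The {\em parts} of a word $\vu\subseteq[e]\times R$ are the sets
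$D_k=\{z\in R:(k,z)\in\vu\}$, $k\in[e]$.

\begin{lemma}
\label{checks}
Let $\vu\in\C$ have parts $D_1,\ldots,D_e$, and let $T\subseteq I$. If at least $|\Sigma(T)|$ of
the parts are empty, then $S_T(D_k)=0$ for every $k\in[e]$.
\end{lemma}

\begin{proof}
Write $\vu=\sum_{(x,y)\in P}\vv_{x,y}$. Since $K$ has characteristic two, (\ref{twist}) gives
\begin{equation*}
S_T(D_k)=\sum_{(x,y)\in P}\ \prod_{\iota\in T}
\bigl(\sigma_\iota(x)+\alpha_k^{\gamma_\iota}\sigma_\iota(y)\bigr)
=\sum_{\lambda\in\Sigma(T)}a_\lambda\alpha_k^\lambda,
\end{equation*}
where the coefficients $a_\lambda\in K$ do not depend on $k$. This expression vanishes for at least
$|\Sigma(T)|$ values of $k$. By Lemma \ref{generic}, all $a_\lambda$ are zero.
\end{proof}

We always have $|\Sigma(T)|\leq2^{|T|}$. The bound is much smaller when $T$ consists of a few long
runs, where a {\em run} of length $l$ is a set $\{(j,i),(j,i+1),\ldots,(j,i+l-1)\}$. The underlying
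count is classical in the theory of Bernoulli convolutions (compare \cite{Garsia}). Let
$N(l)=F_{l+3}-1$ and
\begin{equation*}
M_h(w)=\max\{N(l_1)\cdots N(l_h): l_1,\ldots,l_h\geq0,\ l_1+\cdots+l_h=w\}.
\end{equation*}

\begin{lemma}
\label{fibonacci}
If $T\subseteq I$ has $w$ elements and is a disjoint union of at most $h$ runs, then
$|\Sigma(T)|\leq M_h(w)$.
\end{lemma}

\begin{proof}
It suffices to show that the sums $\sum_{i<l}\epsilon_i\theta^i$, with $\epsilon_i\in\{0,1\}$, take
at most $N(l)$ values. Replacing a substring $110$ of $\epsilon_0\epsilon_1\cdots\epsilon_{l-1}$ by
$001$ preserves the sum and lowers the number of ones. So every value comes from a string with no
substring $110$. Such a string consists of a string of some length $u\leq l$ that has no substring
$11$ and does not end in $1$, followed by $l-u$ ones. There are $F_{u+1}$ choices for each $u$, and
$\sum_{u=0}^lF_{u+1}=N(l)$.
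\end{proof}

The values $N(0),\ldots,N(9)$ are $1,2,4,7,12,20,33,54,88,143$, and they give Table \ref{values}.
Since $N(l+1)\leq2N(l)$, we also have
\begin{equation}
\label{doubling}
M_h(w+1)\leq2M_h(w).
\end{equation}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\centering
\caption{Some values of $M_h(w)$}
\label{values}
\begin{tabular}{c|rrrrrr}
\hline
$w$ & 4 & 5 & 6 & 7 & 8 & 9 \\
\hline\hline
$M_1(w)$ & 12 & 20 & 33 & 54 & 88 & 143 \\
$M_2(w)$ & 16 & 28 & 49 & 84 & 144 & 240 \\
$M_3(w)$ & 16 & 32 & 64 & 112 & 196 & 343 \\
\hline
\end{tabular}
\end{table}

\subsection{Reduction to a Single Group}

For an $\bbF_2$-subspace $V$ of $R$ and $j\in[g]$, let $r_j(V)$ be the dimension of
\begin{equation*}
V_j=\{\pi_j(z): z\in V,\ \pi_i(z)=0\text{ for all }i<j\}.
\end{equation*}
The numbers $r_j(V)$ add up to $\dim V$, and none of them decreases when $V$ is enlarged. Put
\begin{equation*}
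T(V)=\{(j,i):j\in[g],\ 0\leq i<r_j(V)\}.
\end{equation*}
This is a union of at most $g$ runs. For $g=1$, the next lemma is the familiar nonsingularity of
generalized Moore matrices (see \cite{GQ}).

\begin{lemma}
\label{basis}
The restrictions of the maps $\sigma_\iota$, $\iota\in T(V)$, form a $K$-basis of the space of
additive maps from $V$ to $K$.
\end{lemma}

\begin{proof}
We first show by induction on $l$ that $\Lambda=\sum_{i=0}^la_i\tau^i$, with $a_i\in K$ not all
zero, has at most $2^l$ zeros in $K$. We may assume that $l\geq1$ and that $\Lambda(v)=0$ for some
$v\neq0$. The elements $a'_i=a_i\tau^i(v)$ then have sum zero, so
\begin{equation*}
\Lambda(vz)=\Lambda'(z+\tau(z)),\qquad\text{where }
\Lambda'=\sum_{i=0}^{l-1}(a'_0+\cdots+a'_i)\tau^i.
\end{equation*}
The coefficients of $\Lambda'$ are not all zero, and the map $z\mapsto z+\tau(z)$ has kernel
$\bbF_2$. This completes the induction.

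Suppose now that the maps in the lemma satisfy a nontrivial linear relation on $V$. Let $j$ be the
largest index for which some $\sigma_{(j,i)}$ has a nonzero coefficient. Restrict the relation to
those $z\in V$ whose first $j-1$ entries vanish. This gives an operator $\Lambda$ as above, with
$l<r_j(V)$, that vanishes on $V_j$, which is impossible. So the maps are independent, and there are
$\dim V$ of them.
\end{proof}

\begin{lemma}
\label{null}
Let $D\subseteq R$ with $|D|\leq2e$, and let $1\leq u\leq w$. If $S_T(D)=0$ for all $T\subseteq I$
with $|T|<u$, then $D$ is $u$-null.
\end{lemma}

\begin{proof}
Let $V$ be the $\bbF_2$-span of $D$, so that $T(V)\subseteq I$. We claim that every product of $h$
additive maps $V\to K$ is a $K$-linear combination of the functions $\sigma_T$ with
$T\subseteq T(V)$ and $|T|\leq h$. By Lemma \ref{basis}, we may assume that each factor is some
$\sigma_\iota$ with $\iota\in T(V)$. If the factors are distinct, we are done. If $\sigma_\iota$
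occurs twice, we treat the additive map $\sigma_\iota^2$ as one factor and use induction on $h$.

A Boolean function of degree less than $u$ is a sum of products of fewer than $u$ linear
functionals. By the claim, its sum over $D$ is zero.
\end{proof}

\begin{proposition}
\label{single}
If $\vu\in\C$ and $0<\wt(\vu)<2e-2$, then $\vu$ has exactly one nonempty part, and this part is
$w$-null.
\end{proposition}

\begin{proof}
Let $\nu$ be the number of nonempty parts. Each block meets each group once, so every part has even
size. Hence $\nu\leq e-2$. Define $u$ by $2^{u-1}\leq e-\nu<2^u$, and note that $u\leq w$. If
$|T|<u$, then $|\Sigma(T)|\leq e-\nu$. By Lemmas \ref{checks} and \ref{null}, every part is
$u$-null. Consequently,
\begin{equation*}
\wt(\vu)\geq\nu2^u\geq\nu(e-\nu+1).
\end{equation*}
The right side is at least $2e-2$ when $2\leq\nu\leq e-1$. So $\nu=1$, and then $u=w$.
\end{proof}

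\subsection{Words in a Single Group}

The part given by Proposition \ref{single} has fewer than $2^{w+1}$ elements. Reed--Muller
codewords of less than twice the minimum weight have been classified, and we use the following
consequence of the classification (see also \cite[Chapter 15, Theorem 11]{MS}).

\begin{theorem}[Kasami and Tokura \cite{KT}]
\label{KT}
Let $m\geq w+2$, and let $D\subseteq\bbF_2^m$ be $w$-null with $0<|D|<2^{w+1}$. Then one of the
following holds:
\begin{enumerate}[(i)]
\item $D$ is a $w$-flat;
\item $D$ is the symmetric difference of two $w$-flats with different directions;
\item $D=\{z_0+v:v\in V,\ Q(v)=1\}$, where $V$ is a subspace of dimension $w+2$ and $Q$ is a
Boolean function on $V$ of degree exactly two.
\end{enumerate}
If $D$ is not a $w$-flat, then $|D|\geq3\cdot2^{w-1}$.
\end{theorem}

Each of these sets violates a check with few runs.

\begin{lemma}
\label{detect}
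Let $D\subseteq R$ be $w$-null with $0<|D|<2^{w+1}$. Then $S_T(D)\neq0$ for some $T\subseteq I$ of
size $w$ that is a disjoint union of at most $g+1$ runs. If $D$ is a $w$-flat, then $g$ runs suffice.
\end{lemma}

\begin{proof}
All pairs $(j,i)$ placed in $T$ below have $i\leq w+1<2e$, and so belong to $I$.

If $f\in K[t_1,\ldots,t_r]$ has degree at most $r$, then $\sum_{t\in\bbF_2^r}f(t)$ is the
coefficient of $t_1\cdots t_r$ in $f$. Apply this to a $w$-flat $z_0+V$, parametrized as
$z_0+\sum_it_iv_i$, where $v_1,\ldots,v_w$ is a basis of $V$. Permanents and determinants agree in
characteristic two, so for $|T|=w$ we obtain
\begin{equation}
\label{det}
S_T(z_0+V)=\Delta_V(T),\qquad\text{where }
\Delta_V(T)=\det\bigl(\sigma_\iota(v_i)\bigr)_{\iota\in T,\,i\in[w]}.
\end{equation}
This determinant is nonzero exactly when the maps $\sigma_\iota$, $\iota\in T$, are independent on
$V$. We now take the cases of Theorem \ref{KT} in turn.

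\begin{enumerate}[(i)]
\item If $D$ is a $w$-flat with direction $V$, take $T=T(V)$ and apply (\ref{det}) and
Lemma \ref{basis}.

\item Let the two directions be $V\neq V'$, so that $S_T(D)=\Delta_V(T)+\Delta_{V'}(T)$.

Suppose first that $T(V)\neq T(V')$. Then $g=2$, and we may assume that $r_1(V)>r_1(V')$. On $V'$,
the $r_1(V)$ maps $\sigma_{(1,i)}$ with $i<r_1(V)$ factor through a space of dimension $r_1(V')$,
so they are dependent. Thus $T=T(V)$ has $\Delta_{V'}(T)=0$ and $\Delta_V(T)\neq0$, as required.

Suppose next that $T(V)=T(V')=T_0$. Choose $j$ with $r_j(V+V')>r_j(V)$, and let
$\kappa=(j,r_j(V))$. The set $T_0\cup\{\kappa\}$ has $w+1$ elements and at most $g$ runs, so each of
its $w$-subsets has at most $g+1$ runs. Assume that $S_T(D)=0$ for all these subsets, that is,
$\Delta_V(T)=\Delta_{V'}(T)$. By Cramer's rule, the expression of $\sigma_\kappa$ in the basis
$(\sigma_\iota)_{\iota\in T_0}$ has the same coefficients on $V$ and on $V'$. It therefore holds on
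$V+V'$. Since $T_0\cup\{\kappa\}\subseteq T(V+V')$, this contradicts Lemma \ref{basis}.

\item Choose a basis $v_1,\ldots,v_{w+2}$ of $V$, and write $Q$ as a multilinear polynomial in the
corresponding coordinates $t_1,\ldots,t_{w+2}$. Let $\omega\neq0$ be its homogeneous part of degree
two. We compute in the exterior algebra
\begin{equation*}
E=K[t_1,\ldots,t_{w+2}]/(t_1^2,\ldots,t_{w+2}^2).
\end{equation*}
Put $T_0=T(V)$, $\ell_\iota=\sum_i\sigma_\iota(v_i)t_i$ and $\ell_T=\prod_{\iota\in T}\ell_\iota$.
By Lemma \ref{basis}, the $\ell_\iota$ with $\iota\in T_0$ form a basis of the linear forms. Hence
the $\ell_T$ with $T\subseteq T_0$ form a basis of $E$, and we can write
\begin{equation}
\label{omega}
\omega=\sum_{U\subseteq T_0,\ |U|=2}a_U\ell_U .
\end{equation}
For $|T|=w$, the quantity $S_T(D)$ is the sum of $Q(t)\,\sigma_T(z_0+\sum_it_iv_i)$ over
$t\in\bbF_2^{w+2}$. So it is the coefficient of $t_1\cdots t_{w+2}$ in $\omega\ell_T$. When
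$T=T_0\setminus U$, we have $\omega\ell_T=a_U\ell_{T_0}$. Thus $S_{T_0\setminus U}(D)\neq0$ whenever
$a_U\neq0$.

Call $(j,i)\in T_0$ {\em last} if $i=r_j(V)-1$. If $U$ contains a last element, then
$T_0\setminus U$ has at most $g+1$ runs. It remains to show that some $U$ with $a_U\neq0$ contains
a last element. Assume not, and let $\tau$ act on $E$ through the coefficients. It fixes $\omega$,
whose coefficients lie in $\bbF_2$, and it sends $\ell_{(j,i)}$ to $\ell_{(j,i+1)}$. Applying $\tau$
to (\ref{omega}) therefore gives an expansion of $\omega$ in the same basis. It follows that if
$\{(j,i),(j',i')\}$ has a nonzero coefficient, then so has $\{(j,i+1),(j',i'+1)\}$. Taking $i+i'$
as large as possible gives a contradiction.\qedhere
\end{enumerate}
\end{proof}

\subsection{Assembling the Bounds}

\begin{proposition}
\label{distance}
The code $\C$ has minimum distance at least $2e-2$ in each of the following cases:
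\begin{enumerate}[(i)]
\item $g=1$, and $e=13$, $21\leq e\leq25$ or $e\geq29$;
\item $g=2$ and $e\geq197$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\vu\in\C$ and $0<\wt(\vu)<2e-2$. By Proposition \ref{single}, $\vu$ has $e-1$ empty
parts and one $w$-null part $D$, with $2^w\leq|D|<2e-2<2^{w+1}$. In particular,
$e\geq2^{w-1}+2$. By Lemma \ref{checks}, $S_T(D)\neq0$ is possible only if $|\Sigma(T)|\geq e$.
Lemmas \ref{fibonacci} and \ref{detect} and the last sentence of Theorem \ref{KT} now give
\begin{align}
2^{w-1}+2\leq e&\leq M_g(w), &&\text{if $D$ is a $w$-flat,} \label{flat}\\
3\cdot2^{w-2}+2\leq e&\leq M_{g+1}(w), &&\text{otherwise.} \label{nonflat}
\end{align}
We use Table \ref{values} to rule out both.

Let $g=1$. For $w=4$, (\ref{flat}) requires $e\leq12$ and (\ref{nonflat}) requires $e\geq14$. For
$w=5$, they require $e\leq20$ and $26\leq e\leq28$, respectively. For $w=6$, they read
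$34\leq e\leq33$ and $50\leq e\leq49$. Finally, $M_1(7)\leq2^6$ and $M_2(7)\leq3\cdot2^5$, so by
(\ref{doubling}) neither can hold for any $w\geq7$.

Let $g=2$. For $w=8$, both require $e\leq196$. Also $M_2(9)\leq2^8$ and $M_3(9)\leq3\cdot2^7$, so
by (\ref{doubling}) neither can hold for any $w\geq9$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{main}
Fix $e\geq3$ and $d\in\{2e-3,2e-2\}$.
\begin{enumerate}[(i)]
\item If $e\notin\E$, and in particular if $e\geq29$, then for infinitely many $n$,
\begin{equation*}
L(n,d,e)\geq\Bigl(1-\frac1e\Bigr)A'(n,d,e).
\end{equation*}
\item If $e\geq197$, then as $n\to\infty$,
\begin{equation*}
L(n,d,e)\geq\frac13\Bigl(1-\frac1e-O\Bigl(\frac1n\Bigr)\Bigr)A'(n,d,e).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{odd}), we may assume that $d=2e-2$. For $n>e(e-1)$, Proposition \ref{easy}(ii) gives
\begin{equation}
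\label{compare}
\frac{n^2}{e^2}\geq\Bigl(1-\frac1e\Bigr)A'(n,d,e).
\end{equation}

\begin{enumerate}[(i)]
\item Corollary \ref{projective} covers $e\in\{3,5,9,17\}$. For the other values of $e$, take
$g=1$. By Propositions \ref{span} and \ref{distance}, $L(n,d,e)\geq n^2/e^2$ whenever $n=e2^m$ and
$m$ is a positive multiple of $c_1$. Now apply (\ref{compare}).

\item Take $g=2$ and let $m_0=c_1c_2$, which depends only on $e$. Every integer $m>m_0$ is the sum
of a positive multiple of $c_1$ and a positive multiple of $c_2$. For each such $m$,
Proposition \ref{distance} gives a set $\B_m$ of $4^m$ blocks on $e2^m$ coordinates whose even span
has minimum distance at least $2e-2$.

Let $Z$ be the set of exponents $m>m_0$ that occur in the binary expansion of
$\lfloor n/e\rfloor$. Place the sets $\B_m$, $m\in Z$, on disjoint subsets of $[n]$, and consider a
nonzero sum of an even number of their blocks. If it uses an even number of blocks from every
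$\B_m$, then its weight is at least $2e-2$. Otherwise it uses an odd number from at least two of
them. It then meets each of the $2e$ corresponding groups, and so has weight at least $2e$.
Proposition \ref{span} therefore gives $L(n,d,e)\geq\sum_{m\in Z}4^m$. Since
\begin{equation*}
\Bigl(\sum_{m\in Z}2^m\Bigr)^2
=\sum_{m\in Z}2^m\Bigl(2^m+2\sum_{m'\in Z,\ m'<m}2^{m'}\Bigr)\leq3\sum_{m\in Z}4^m
\end{equation*}
and $\sum_{m\in Z}2^m\geq n/e-2^{m_0+1}$, we obtain $L(n,d,e)\geq n^2/(3e^2)-O(n)$. The result
follows from (\ref{compare}).\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}

For $d\geq2e-3$ and every fixed radius $e$ outside a set of sixteen values, linear codes need
lists of size at least $(1-1/e)A'(n,d,e)$ at infinitely many lengths. For $e\geq197$, they need
asymptotically at least a third of this at all lengths. We have made no attempt to keep the lengths
small in terms of $e$.

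We do not know whether the fraction $1/e$ can be saved when $e-1$ is not a power of two. Any fixed
saving at all large lengths would, by averaging over cosets, improve the sphere-packing bound for
long linear codes of distance $2e-2$ by a constant factor. The radii in $\E$ also remain open,
beginning with $L(n,6,4)$, as do the distances $d\leq2e-4$.

\end{document}
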